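\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cen}{\phi_{cen}}

\begin{document}
\title{A short proof that the censored likelihood test is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two hypotheses which prescribe a density on a region of interest
and leave it free elsewhere. Holzmann and Klar showed that the test based on the
censored likelihood rule is minimax for this problem, and uniformly most powerful
for one observation. We prove in a few lines the stronger, known statement that
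it is uniformly most powerful for every sample size. Each alternative is paired
with the null density that has the same shape outside the region, and one
pointwise inequality is integrated. No auxiliary results are needed.
\end{abstract}

\section{Introduction}

Density forecasts are commonly ranked by proper scoring rules \citep{gr07}.
A user who cares only about some of the outcomes, large losses for instance,
will want the ranking to reflect this. Proper weighted rules for that purpose
were developed by \citet{diks}, \citet{gr11} and \citet{pelenis}. Among them is
the censored likelihood rule of \citet{diks}, which scores an outcome outside
the region of interest $A$ by the forecast probability of $A^c$ alone.

\citet{lerch} point out that the Neyman--Pearson lemma leaves nothing to be
gained from weighting when two fully specified densities are tested against
each other. In response, \citet{hk} study hypotheses which fix the density only
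on $A$. Their main result, Theorem~5, says that the censored likelihood test
maximizes the minimal power among all tests of the same level, and that it is
uniformly most powerful for sample size $n=1$. They leave open whether the
latter holds for $n>1$. It does, as shown by \citet{ddld}; see also
\citet[Chapter~2]{thesis}.

The contribution of this note is a proof, not a new optimality statement. We fix
an arbitrary alternative and choose a null density that is proportional to it on
$A^c$. The unknown shape on $A^c$ then cancels from the likelihood ratio, and
what remains is the censored likelihood ratio. This treats all $n$ at once and
gives the minimax property as a by-product.

Both ingredients are classical. Matching the conditional distributions of a null
hypothesis to those of a given alternative is how the sign test is shown to be
optimal \citep[Section~3.8]{lr}, and \citet{fraser} develops the idea for general
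nuisance parameters. The inequality that we integrate is that of \citet{np}.
We write the argument out and do not rely on any of these sources.

Section~\ref{sec:rule} fixes notation. The results are stated in
Section~\ref{sec:test}, and Section~\ref{sec:disc} compares the argument with
earlier ones. All proofs are in Section~\ref{sec:proofs}.

\section{The censored likelihood rule}\label{sec:rule}

Let $\mu$ be a $\sigma$-finite measure on a measurable space $(\cX,\cF)$.
A {\sl density} is a measurable $p:\cX\to[0,\infty)$ with $\int p\,d\mu=1$, and
the corresponding capital letter denotes its probability measure. Fix a region
$A\in\cF$ and two densities $p_0,p_1$ with
\[ b_j=P_j(A^c)\in(0,1),\qquad j=0,1. \]

A {\sl weighted scoring rule} assigns a loss $S(p,x;w)$, measurable in $x$, to
the forecast $p$ and the outcome $x$, given a weight function $w$. We only use
$w=1_A$. The {\sl censored likelihood rule} is
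\[ S^{CSL}(p,x;1_A)=
   \begin{cases}-\log p(x),& x\in A,\\ -\log P(A^c),& x\in A^c.\end{cases} \]
The total loss of $p_j$ on a sample $x_1,\dots,x_n$ is therefore $-\log L_j$,
where
\begin{equation}\label{eq:L}
 f_j=p_j\,1_A+b_j\,1_{A^c},\qquad L_j(x_1,\dots,x_n)=\prod_{k=1}^n f_j(x_k).
\end{equation}

\section{Optimality in hypothesis testing}\label{sec:test}

Let $X_1,\dots,X_n$ be independent with common density $p$, and write $\E_p$ for
the expectation. The testing problem is
\begin{equation}\label{eq:problem}
 H_0:\ p=p_0\ \ \mu\text{-a.e.\ on }A
 \qquad\text{vs.}\qquad
 H_1:\ p=p_1\ \ \mu\text{-a.e.\ on }A .
\end{equation}
We identify $H_j$ with the set of all densities that satisfy it. Each of these
gives mass $b_j$ to $A^c$. A {\sl test} is a measurable map
$\phi:\cX^n\to[0,1]$. It has {\sl level} $\alpha$ if $\E_p\phi\le\alpha$ for all
$p\in H_0$, and its {\sl minimal power} is $\rho(\phi)=\inf_{q\in H_1}\E_q\phi$.

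Given $\alpha\in(0,1)$, a weighted scoring rule $S$ defines the test
\begin{equation}\label{eq:test}
 \phi_S=1\{T>c\}+\gamma\,1\{T=c\},\qquad
 T=\sum_{k=1}^n\big(S(p_0,x_k;1_A)-S(p_1,x_k;1_A)\big).
\end{equation}
Here $c$ is the $(1-\alpha)$-quantile of $T$ under $P_0^{\otimes n}$, and
$\gamma\in[0,1]$ is such that $\E_{p_0}\phi_S=\alpha$.

For $S=S^{CSL}$ we call this test $\cen$. Its statistic is
$T=\log(L_1/L_0)\in[-\infty,\infty]$. On the set $\{L_0=L_1=0\}$, which is null
under both hypotheses, we put $T=0$. Since $L_0>0$ almost surely under
$P_0^{\otimes n}$, we have $c<\infty$. Thus $\kappa=e^c\in[0,\infty)$, and
\begin{equation}\label{eq:threshold}
 \cen=1\ \text{ on }\{L_1>\kappa L_0\},\qquad
 \cen=0\ \text{ on }\{L_1<\kappa L_0\}.
\end{equation}

\begin{theorem}\label{th:main}
Let $n\ge1$ and $\alpha\in(0,1)$.

1. The power of $\cen$ equals $\alpha$ throughout $H_0$ and is constant on $H_1$.

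2. If $\phi$ is any test of level $\alpha$ for \eqref{eq:problem}, then
\[ \E_q\cen\ \ge\ \E_q\phi\qquad\text{for all }q\in H_1 . \]
That is, $\cen$ is uniformly most powerful. In particular,
$\rho(\cen)\ge\rho(\phi)$.
\end{theorem}

This contains both assertions of Theorem~5 in \citet{hk}. It also yields their
comparison of $\cen$ with the tests based on other scoring rules.

\begin{cor}\label{cor:scores}
Let $S$ be a real-valued weighted scoring rule such that
\begin{equation}\label{eq:const}
 x\mapsto S(p_0,x;1_A)-S(p_1,x;1_A)\quad\text{is $\mu$-a.e.\ constant on }A^c .
\end{equation}
Then $\phi_S$ has power $\alpha$ throughout $H_0$. On $H_1$ its power is
constant and at most that of $\cen$.
\end{cor}

Condition \eqref{eq:const} holds for the conditional likelihood rule of
\citet{diks}, for the penalized likelihood rule of \citet{pelenis} and, if
$A=[r,\infty)$, for the threshold-weighted continuous ranked probability score
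of \citet{gr11}. Indeed, at every $x\in A^c$ these rules take the values $0$,
$P(A)$ and $\int_r^\infty P((z,\infty))^2\,dz$, respectively.

\citet[Theorem~4]{hk} state the corollary for all {\sl localizing} rules, that
is, rules which depend on the forecast only through its restriction to $A$.
Their proof uses \eqref{eq:const}, which does not follow from this definition
alone. The next example shows that some such condition is needed. Their
Theorem~5 is not affected.

\begin{example*}
Take counting measure on $\cX=\{0,1,2\}$, $A=\{0\}$, $n=1$, $\alpha=\frac14$,
$p_0=(\frac12,\frac14,\frac14)$ and $p_1=(\frac14,\frac14,\frac12)$. The rule
$S(p,x;1_A)=x\,P(A)$ is localizing, though not proper, and $\phi_S=1_{\{2\}}$.
This test has power $\frac12$ at $(\frac12,0,\frac12)\in H_0$, so it does not
keep the level. Its power at $p_1$ is also $\frac12$, whereas
$\cen=\frac12\,1_{A^c}$ has power $\frac38$ there. \hfill$\diamond$
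\end{example*}

The argument for Theorem~\ref{th:main} also applies to dependent observations,
with regions $A_k$ and forecasts $p_{0k},p_{1k}$ that change over time. Put
$Y_k=X_k$ if $X_k\in A_k$ and $Y_k=*$ otherwise, where $*\notin\cX$. We allow
$1_{A_k}(x)$ and $p_{jk}(x)$ to be jointly measurable functions of $x$ and of the
censored past $Y_1,\dots,Y_{k-1}$, and assume that $b_{jk}=P_{jk}(A_k^c)>0$.
Now let $H_j$ consist of all joint densities
$\prod_k q_k(x_k\mid x_1,\dots,x_{k-1})$ whose conditional densities satisfy
$q_k=p_{jk}$ on $A_k$ for all $k$. Replace \eqref{eq:L} by
\[ f_{jk}=p_{jk}1_{A_k}+b_{jk}1_{A_k^c},\qquad L_j=\prod_{k=1}^n f_{jk}(x_k), \]
and determine $c$ and $\gamma$ under the joint density $\prod_k p_{0k}$.

\begin{prop}\label{prop:dep}
Both parts of Theorem~\ref{th:main} remain true in this setting.
\end{prop}

\section{Discussion and conclusions}\label{sec:disc}

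The proof in \citet{hk} first restricts attention to symmetric tests. It then
sets up a correspondence with tests on a censored sample space, expands the
power according to the number of observations in $A$, and averages a competing
test over the coordinates in $A^c$ (their Lemma~6). After that, the
Neyman--Pearson lemma is applied on the censored space. The case $n=1$ takes a
separate argument by contradiction (their Lemma~7).

The proof below leaves the competing test and the sample space as they are, and
needs none of these steps. It also shows why the earlier argument gives only a
minimax statement for $n>1$. Averaging with respect to $\mu$ examines a
competitor at the single alternative that is flat on $A^c$. But a test of level
$\alpha$ must keep its level for every shape on $A^c$, so we are free to use the
shape of whichever alternative is under consideration. This also avoids dividing
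by $\mu(A^c)$, which may be infinite.

As we recall it, the proof in the working-paper version of \citet{ddld} also
fixes the shape of the alternative outside the region. It then splits the sample
space into $2^n$ pieces, according to which observations are censored, and
optimizes both over the tests on these pieces and over the allocation of the
level among them. No such splitting or optimization occurs here. We did not have
the text of their proof at hand, so this comparison, unlike the one with
\citet{hk}, has not been checked against the source.

\section{Proofs}\label{sec:proofs}

\begin{proof}[{\sl Proof of Theorem \ref{th:main}}]
Ad 1. The map $g=(f_0,f_1)$ takes a constant value $g_*$ on $A^c$. Hence, for
$p\in H_j$ and every Borel set $B$,
\begin{equation}\label{eq:law}
 P(g\in B)=P_j\big(A\cap\{g\in B\}\big)+b_j\,1_B(g_*),
\end{equation}
which does not depend on $p$. As $\cen$ is a function of the independent
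variables $g(X_1),\dots,g(X_n)$, its power is constant on $H_j$. On $H_0$ the
constant is $\E_{p_0}\cen=\alpha$.

Ad 2. Let $q\in H_1$, and put
\[ h=1_A+\frac{q}{b_1}\,1_{A^c},\qquad p=f_0\,h . \]
Then $q=f_1h$ $\mu$-a.e. The function $p\ge0$ equals $p_0$ on $A$ and has
integral $b_0\,Q(A^c)/b_1=b_0$ over $A^c$, so it is a density in $H_0$. By
\eqref{eq:threshold} and $0\le\phi\le1$,
\begin{equation}\label{eq:pointwise}
 (\cen-\phi)\,(L_1-\kappa L_0)\ \ge\ 0\qquad\text{on }\cX^n .
\end{equation}
Multiplication by $\prod_k h(x_k)$ turns $L_1$ and $L_0$ into the joint
densities of the sample under $q$ and under $p$. Integrating with respect to
$\mu^{\otimes n}$ and using part 1, we get
\[ \E_q(\cen-\phi)\ \ge\ \kappa\,\E_p(\cen-\phi)
   \ =\ \kappa\,(\alpha-\E_p\phi)\ \ge\ 0 . \]
Thus $\E_q\cen\ge\E_q\phi$, and taking infima over $q$ gives
$\rho(\cen)\ge\rho(\phi)$.
\end{proof}

\begin{proof}[{\sl Proof of Corollary \ref{cor:scores}}]
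Equation \eqref{eq:law} also holds when $g$ is the score difference in
\eqref{eq:const}. So the power of $\phi_S$ is constant on each hypothesis, with
value $\E_{p_0}\phi_S=\alpha$ on $H_0$. Now apply part 2 of
Theorem~\ref{th:main} to $\phi=\phi_S$.
\end{proof}

\begin{proof}[{\sl Proof of Proposition \ref{prop:dep}}]
Ad 1. Under any member of $H_j$, the conditional law of $Y_k$ given
$X_1,\dots,X_{k-1}$ has density $p_{jk}$ on $A_k$ and mass $b_{jk}$ at $*$. It
is thus a fixed function of $Y_1,\dots,Y_{k-1}$. By induction on $k$, the law of
$(Y_1,\dots,Y_n)$ is the same throughout $H_j$. Since $\cen$ is a function of
this vector, its power is constant on $H_j$, and equals $\alpha$ on $H_0$ by the
choice of $c$ and $\gamma$.

Ad 2. Given $\prod_k q_k\in H_1$, put $h_k=1_{A_k}+(q_k/b_{1k})\,1_{A_k^c}$.
Then $q_k=f_{1k}h_k$, and $f_{0k}h_k$ is a conditional density equal to $p_{0k}$
on $A_k$. Hence $L_1\prod_k h_k$ is the given alternative, and
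$L_0\prod_k h_k\in H_0$. Multiply \eqref{eq:pointwise} by $\prod_k h_k$ and
integrate as before.
\end{proof}

\end{document}
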